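# Robust Kalman Filtering Needs Memory: A Tight Cube-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kalman filter summarizes its past measurements in a single vector. The filter of Chen, Koehler, Moitra and Yau [CKMY21], which tolerates adversarial corruption of a random constant fraction of the measurements, keeps all of them. We show that robustness has an unavoidable cost in memory, and we determine that cost.

Consider a Gaussian random walk in $\mathbb R^d$ with step size $\sigma$, observed in unit noise, with each measurement corrupted with probability $\eta$. A Kalman filter that is told the corruption times has mean squared error $\Theta(d\sigma)$. We prove that in high dimension the best deterministic filter with $S$ bits of memory has error
$$\widetilde\Theta\Big(d\sigma+\big(\eta^2\sigma^2d^4/S\big)^{1/3}\Big).$$
Matching the Kalman filter therefore takes about $\eta^2d/\sigma$ bits, which can be quadratic in $d$. The lower bound rests on an approximate decomposition of the Gaussian: a random vector, every function of which is hard to predict from a noisy copy, is an independent summand of a standard Gaussian up to exponentially small error.

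## 1 Introduction

### 1.1 Background

We study the simplest marginally stable linear dynamical system.

1. The state starts at $x_0=0\in\mathbb R^d$ and evolves as $x_t=x_{t-1}+w_t$, with $w_t\sim\mathcal N(0,\sigma^2\mathrm{Id})$.
2. The measurements are $y_t^*=x_t+v_t$, with $v_t\sim\mathcal N(0,\mathrm{Id})$. All noise vectors are independent.

For small $\sigma$, the Kalman filter is an exponentially weighted average of roughly the last $1/\sigma$ measurements. Its mean squared error is of order $d\sigma$. It never stores these measurements, because the average can be updated in place.

A single outlier can ruin this average. Classical remedies keep the recursion and damp large innovations [MM77, Ruc10]. Schick and Mitter [SM94] proved guarantees for a bank of Kalman filters as the contamination rate tends to zero. Chen, Koehler, Moitra and Yau [CKMY21] obtained guarantees when a constant fraction of the measurements is chosen by an adversary.

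Their online result invites two improvements. Their filter reruns a sum-of-squares smoother on the whole history at every step, so one would like a recursion instead. Also, their bound on the excess error does not vanish with $\sigma$, so one would like error comparable to the Kalman filter's.

*Can a robust filter be both as small and as accurate as the Kalman filter?* We show that either goal can be met alone, up to logarithmic factors, but that the two cannot be met together.

### 1.2 Our Results

**The Corruption Model.** We use the model of [CKMY21] unchanged. Each measurement is handed to an adversary independently with probability $\eta$. The adversary knows the trajectory and all clean measurements, and replaces the measurements it controls arbitrarily. It does not choose the corruption times.

**The Objective.** An $S$-bit filter is a deterministic online algorithm that carries at most $S$ bits from one step to the next. Its computation is unrestricted. Its *risk* is its mean squared error, averaged over $T$ steps, against the worst adversary. The relevant parameter is
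$$N=\eta^2/\sigma .$$
The notation $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hides powers of $\log(dT)$.

**Main Results.** Our main theorem is a lower bound.

**Theorem 1.1** (Informal, see Theorem 5.1). *For $k\ge1$, every filter with $kd$ bits has risk $\widetilde\Omega\big(d\sigma\,(1+(N/k)^{1/3})\big)$.*

The bound is attained.

**Theorem 1.2** (Informal, see Theorem 6.1). *For $1\le k\le N\le d$, there is a filter with $\widetilde O(kd)$ bits and risk*
$$\widetilde O\Big(d\sigma\,(N/k)^{1/3}+\eta^2\sqrt{d/k}\Big).\tag{1}$$

These theorems have three consequences.

- **The whole tradeoff.** If $d\ge N^{4/3}$, the first term of (1) dominates for every $k$. The two bounds then agree in $d$, $\sigma$, $\eta$ and $k$ up to logarithms.
- **The memory needed to compete.** For all $1\le N\le d$, risk $\widetilde O(d\sigma)$ takes $\widetilde\Theta(\eta^2d/\sigma)$ bits. For constant $\eta$, this is as much memory as storing the entire window that the Kalman filter averages over. At $\sigma=1/d$ it is $\widetilde\Theta(d^2)$.
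- **Where recursion stops working.** Nearly linear memory suffices for risk $\widetilde O(d\sigma)$ exactly when $\eta=\widetilde O(\sqrt\sigma)$. For $\eta<\sqrt\sigma$, use the filter designed for $\eta=\sqrt\sigma$.

The cube root is caused by the motion of the state. The second term of (1) is the only one that does not involve $\sigma$, and for $d\ge N^2$ it is below the Kalman error at every memory size.

We also state what is not proved. The lower bound extends to randomized filters whose coins the adversary knows, by fixing the coins, but it does not cover secret coins. Our attack looks ahead by one block of measurements, as the model allows, and we make no claim about causal adversaries. Finally, we do not match the second term of (1) in the range where it dominates.

### 1.3 Further Related Work

**Robust Statistics in Small Space.** Diakonikolas, Kane, Pensia and Pittas [DKPP22] estimate a fixed mean robustly in nearly linear space, using a randomized algorithm and $\widetilde O(d^2/\eta^2)$ i.i.d. samples. They ask about the optimal tradeoff between samples and space, and about stronger adversaries. A recent preprint [MST27] proves memory–sample tradeoffs for robustly testing a fixed Gaussian mean under total variation contamination. Memory lower bounds are also known for planted problems [DS18, DH22, GHPS26] and for uncorrupted mean estimation [WWD26]. Like [DS18, DH22], we treat snapshots of the memory as messages. We know of no earlier memory lower bound for robust filtering.

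Canonne et al. [CHL+23] showed in mean testing that an adversary gains power by correlating its points with the clean ones, and our attack uses this freedom. Our upper bound runs the dimension-halving estimator of Lai, Rao and Vempala [LRV16] on groups of coordinates.

**Decompositions of Measures.** Revealing a little information to simplify a posterior is the idea behind pinning lemmas [Mon08, RT12, Eld20]. Our version uses the information bottleneck functional [TPB99], together with the perturbation argument relating it to maximal correlation (see [AGKN13]). Cramér's theorem [Cra36] says that an exact independent summand of a Gaussian is Gaussian. Theorem 4.2 gives a sufficient condition, valid in every dimension, for being an approximate summand.

**Roadmap.** Section 2 explains the ideas, and Section 3 fixes the model and collects tools. Section 4 proves the Gaussian decomposition. Section 5 proves the lower bound and Section 6 the upper bound.

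## 2 Technical Overview

This section is informal and is not used in the proofs.

**Cancelling the Signal.** Take a block of $b$ measurements during which the state $\theta$ barely moves. Suppose the filter's uncertainty about it is $\mathcal N(0,s\,\mathrm{Id})$. Put $c_i=1$ on clean rows and $c_i=1-1/\eta$ on corrupted rows, so that $\mathbb Ec_i=0$. If the adversary makes row $i$ equal to $c_i\theta+v_i$, the signal cancels on average. To recover it, the filter needs the combination $\sum_ic_iy_i$.

If $c$ were independent of the data, an $S$-bit summary would keep only about $S/b$ bits about this combination. In high dimension, however, the Gram matrix of the rows gives $c$ away.

**Swapping the State with a Decoy.** Let $V$ be the noise matrix of the block. If $s\|c\|^2\le1$, we can write $V=c\theta'^\top+H$, where $\theta'$ is an independent copy of $\theta$ and $H$ is independent of both. The adversary adds $(\theta'-\theta)/\eta$ to each corrupted row. The data become
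$$\mathbf 1\theta'^\top+\big(c\theta^\top+H\big).$$
The bracket is again standard Gaussian, whatever $c$ is. So the filter sees what look like uncorrupted measurements of the decoy $\theta'$, and the true state has moved into the noise.

**Key Complication: Non-Gaussian Posteriors.** After one block we must condition on an arbitrary function of the data, and the posterior is no longer Gaussian. By Cramér's theorem, the swap is now impossible.

We show that it remains possible with exponentially small error if the posterior is *faint*, meaning that no function of the state is well predicted from a noisy copy. Any posterior can be made faint by revealing extra information. We charge this information to a potential that only the process noise can replenish, which keeps the total cost small over many blocks.

**The Cube Root.** The swap allows blocks of length $b\approx\eta/s$. The walk takes $s/\sigma^2$ steps to build up variance $s$. During that time the filter learns about
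$$\frac{s}{\sigma^2b}\cdot\frac Sb\approx\frac{s^3S}{\eta^2\sigma^2}$$
bits. It needs about $d$ bits to reduce the variance by a constant factor. Hence $s\approx(\eta^2\sigma^2d/S)^{1/3}$.

## 3 Preliminaries

Logarithms are natural, and $\lesssim$ hides absolute constants. We write $\gamma_t=\mathcal N(0,t\,\mathrm{Id})$ and $\gamma=\gamma_1$. Inside $\mathrm{KL}(\cdot\|\cdot)$, a random variable stands for its law.

### 3.1 Generative Model

Throughout, $0<\sigma\le1/5$, $0<\eta\le0.49$ and $T\ge\sigma^{-2}$. Let $x_t,y_t^*$ be as in Section 1.1, and let $a_t\sim\mathrm{Ber}(1-\eta)$ be independent of everything else. An adversary is a randomized map from $(x,y^*,a)$ to a sequence $y$ with $y_t=y_t^*$ whenever $a_t=1$. This is the model of [CKMY21] with $A=B=\mathrm{Id}$, unit observation noise and a known initial state. It satisfies their observability and stability assumptions.

An $S$-bit filter consists of a fixed $M_0$ and measurable maps
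$$M_t=f_t(M_{t-1},y_t)\in\{0,1\}^S,\qquad \hat x_t=g_t(M_{t-1},y_t)\in\mathbb R^d .$$
Its risk is the supremum over adversaries of $\frac1T\sum_{t=1}^T\mathbb E\|\hat x_t-x_t\|^2$.

**Fact 3.1.** *Every filter has risk $\gtrsim d\sigma$.*

*Proof.* If the adversary changes nothing, the least possible error at time $t$ is $dP_t$, where $P_0=0$ and $P_t=(P_{t-1}+\sigma^2)/(1+P_{t-1}+\sigma^2)$. This sequence is nondecreasing, and it grows by at least $\sigma^2/2$ per step while it is below $\sigma/2$. So $P_t\ge\sigma/2$ for $t\ge1/\sigma$. ∎

### 3.2 Information Inequalities

We use the following standard facts. Here $G,G'$ are standard Gaussian vectors, independent of each other and of everything else.

**(F1) Gaussian channel.** $I(W;W+G)\le \mathrm{KL}(P_{W,W+G}\,\|\,P_W\otimes\gamma)=\frac12\mathbb E\|W\|^2$. The same bound holds for $\mathrm{KL}(W+G\|\gamma)$.

**(F2) Gebelein's inequality.** If $\mathbb Ef(G)=0$, then $\big\|\mathbb E[f(G)\mid\rho G+\sqrt{1-\rho^2}\,G']\big\|_2\le|\rho|\,\|f(G)\|_2$.

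**(F3) Heat flow.** Let $X$ be the sum of a square-integrable vector and an independent nondegenerate isotropic Gaussian. Let $\mu_a$ be the density of $X_a=X+\sqrt a\,G'$, and put $u_a=\nabla\log(\mu_a/\gamma_{t+a})$. Then $u_a$ has at most linear growth [PW16, Proposition 2]. De Bruijn's identity and the Gaussian log-Sobolev inequality give, for $a\ge0$,
$$\frac{d}{da}\mathrm{KL}(X_a\|\gamma_{t+a})=-\frac12\mathbb E\|u_a(X_a)\|^2,\qquad \mathrm{KL}(X_a\|\gamma_{t+a})\le\frac{t+a}2\,\mathbb E\|u_a(X_a)\|^2 .$$
Moreover $\mathbb E[\nabla\log\mu_0(X)\mid X_a]=\nabla\log\mu_a(X_a)$ and $\mathbb E[X\mid X_a]=X_a+a\nabla\log\mu_a(X_a)$. Therefore
$$u_a(X_a)=\tfrac{t}{t+a}\,\mathbb E[u_0(X)\mid X_a].\tag{2}$$

**(F4) Föllmer's representation** (see [Leh13]). For a standard Brownian motion $\mathsf B$ and an adapted drift $u$,
$$\mathrm{KL}\Big(\mathsf B_1+\int_0^1u_r\,dr\,\Big\|\,\gamma\Big)\le\frac12\mathbb E\int_0^1\|u_r\|^2dr .$$
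Every law with finite divergence from $\gamma$ has such a representation with equality.

**(F5) Fano's inequality.** If every ball of radius $\rho$ contains $X$ with probability at most $p$, then $\Pr[\|\hat X-X\|\le\rho]\le(I(X;\hat X)+\log2)/\log(1/p)$.

The next lemma is the only place where the memory bound enters. It is an entropic Brascamp–Lieb inequality [CC09] with added noise, and we prove it by Lehec's method.

**Lemma 3.2.** *Let $G\in\mathbb R^{b\times d}$ be standard Gaussian, and let $M$ be a function of $G$ with at most $2^S$ values. Let $\alpha$ be an independent, finitely supported vector in the unit ball of $\mathbb R^b$ with $\mathbb E\alpha\alpha^\top\preceq\kappa\,\mathrm{Id}$. If $U=G^\top\alpha+\sqrt{1-\|\alpha\|^2}\,G'$, then $I(U;M\mid\alpha)\le\kappa S$.*

*Proof.* Fix a value $m$ of $M$. The law of $G$ given $M=m$ has divergence $\log(1/\Pr[M=m])$ from $\gamma$. Represent it as $\mathsf B_1+\int u_r\,dr$ with equality in (F4).

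For fixed $\alpha$ and an independent Brownian motion $\mathsf B'$, the process $\mathsf B^\top\alpha+\sqrt{1-\|\alpha\|^2}\,\mathsf B'$ is a standard Brownian motion in $\mathbb R^d$. The conditional law of $U$ is that of its endpoint plus $\int u_r^\top\alpha\,dr$. By (F4), this law has divergence at most $\frac12\mathbb E\int\|u_r^\top\alpha\|^2dr$ from $\gamma$.

The average over $\alpha$ is at most $\kappa\log(1/\Pr[M=m])$. Since $U\sim\gamma$ given $\alpha$, averaging over $m$ gives $I(U;M\mid\alpha)\le\kappa H(M)\le\kappa S$. ∎

## 4 Approximate Summands of a Gaussian

Fix $0<\varepsilon\le1/2$.

**Definition 4.1.** A random vector $\xi$, or its law, is *$\varepsilon$-faint* if every square-integrable $f$ satisfies
$$\operatorname{Var}\big(\mathbb E[f(\xi)\mid\xi+\sqrt\varepsilon\,G]\big)\le\varepsilon\operatorname{Var}f(\xi).$$

**Theorem 4.2.** *If $\xi$ is square-integrable and $\varepsilon$-faint, there is a random vector $\zeta$, independent of $\xi$, with*
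$$\mathrm{KL}(\xi+\zeta\,\|\,\gamma)\le e^{-1/(8\varepsilon)}\,\mathbb E\|\xi-\mathbb E\xi\|^2 .$$

### 4.1 Completing a Faint Vector

The idea is that at the best choice of $\zeta$, the remaining discrepancy is uncorrelated with every function of $\zeta$. Faintness then forces it to decay quickly under the heat flow.

*Proof of Theorem 4.2.* Minimize
$$e^{t/(4\varepsilon)}\,\mathrm{KL}(\xi+\varepsilon G+Z\,\|\,\gamma_t)\tag{3}$$
over $t\in[\frac12,1]$ and over laws of $Z$ independent of $(\xi,G)$. Along a minimizing sequence the divergences are bounded, so the sums are tight, and hence so are the $Z$'s. By lower semicontinuity of divergence, a minimizer $(t,Z)$ exists.

Put $X=\xi+\varepsilon G+Z$. It is square-integrable because its divergence is finite. In the notation of (F3), write $u=u_0$, $\mathcal I=\mathbb E\|u(X)\|^2$ and $F(a)=\mathrm{KL}(X_a\|\gamma_{t+a})$.

*Step 1: $\mathbb E[u(X)\mid Z]=0$.* Let $\phi$ be a bounded measurable vector field, and let $X^\lambda=X+\lambda\phi(Z)$. Then
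$$\mathrm{KL}(X^\lambda\|\gamma_t)=\mathrm{KL}(X^\lambda\|X)+\mathbb E\log\frac{\mu_0}{\gamma_t}(X^\lambda).$$
Conditioning on $(\xi,Z)$ bounds the first term by $\lambda^2\mathbb E\|\phi(Z)\|^2/(2\varepsilon^2)$. The second term has derivative $\mathbb E\langle u(X),\phi(Z)\rangle$ at $\lambda=0$, by dominated convergence and the linear growth of $u$. Since $Z+\lambda\phi(Z)$ is admissible in (3), this derivative vanishes for every $\phi$.

*Step 2: $\mathbb E\|\mathbb E[u(X)\mid X_\varepsilon]\|^2\le2\varepsilon\mathcal I$.* Let $O=\xi+\varepsilon G+\sqrt\varepsilon\,G'$, so that $X_\varepsilon=O+Z$. Conditioning on $(O,Z)$ instead of $X_\varepsilon$ can only increase the left side.

Fix $Z$. By Step 1, each coordinate of $u(X)$ is a mean-zero function $f(\xi,G)$. Split it orthogonally as $f_0+f_1$, with $f_0=\mathbb E[f\mid\xi]$. Faintness gives
$$\|\mathbb E[f_0\mid O]\|_2^2\le\|\mathbb E[f_0\mid\xi+\sqrt\varepsilon\,G']\|_2^2\le\varepsilon\|f_0\|_2^2 .$$
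Applying (F2) for each value of $\xi$ gives
$$\|\mathbb E[f_1\mid O]\|_2^2\le\|\mathbb E[f_1\mid\xi,\ \varepsilon G+\sqrt\varepsilon\,G']\|_2^2\le\frac{\varepsilon^2}{\varepsilon^2+\varepsilon}\|f_1\|_2^2\le\varepsilon\|f_1\|_2^2 .$$
Hence $\|\mathbb E[f\mid O]\|_2^2\le2\varepsilon\|f\|_2^2$. Sum over coordinates and average over $Z$.

*Step 3: conclusion.* By (2) and Jensen's inequality, $F'(a)\ge-\mathcal I/2$ for all $a\geq 0$. By (2), Step 2 and the log-Sobolev inequality, $F(\varepsilon)\le\varepsilon\mathcal I$. Thus $F(0)\le\frac32\varepsilon\mathcal I$, that is,
$$F'(0)=-\mathcal I/2\le-F(0)/(3\varepsilon).$$
If $t<1$ and $F(0)>0$, then replacing $(t,Z)$ by $(t+a,Z+\sqrt a\,G')$ lowers (3) for small $a>0$. This contradicts minimality. If $F(0)=0$, the same replacement with $a=1-t$ gives another minimizer. So we may assume $t=1$.

Compare this minimizer with the choice $t=\frac12$ and $Z\sim\mathcal N(-\mathbb E\xi,(\frac12-\varepsilon^2)\mathrm{Id})$. By (F1), that choice has divergence at most $\mathbb E\|\xi-\mathbb E\xi\|^2$. The theorem follows with $\zeta=\varepsilon G+Z$ for the minimizing $Z$. ∎

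### 4.2 Making a Posterior Faint

For square-integrable $\xi$ and side information $R$, define the potential
$$\Phi(\xi\mid R)=I(\xi;\xi+\sqrt\varepsilon\,G\mid R)=h(\xi+\sqrt\varepsilon\,G\mid R)-h(\sqrt\varepsilon\,G),$$
where $h$ is differential entropy. It is nonnegative and decreases under further conditioning. If $W$ is independent of $(\xi,R)$, then
$$\Phi(\xi+W\mid R)-\Phi(\xi\mid R)=I(W;\xi+W+\sqrt\varepsilon\,G\mid R)\le\frac{\mathbb E\|W\|^2}{2\varepsilon}.\tag{4}$$
The inequality follows by revealing $\xi$ and applying (F1).

**Lemma 4.3.** *For every square-integrable $\xi$ there is a random variable $R$ such that the law of $\xi$ given $R$ is almost surely $\varepsilon$-faint, and*
$$\varepsilon\,I(\xi;R)\le\Phi(\xi)-\Phi(\xi\mid R).$$

*Proof.* Let $\pi$ be the law of $\xi$. For a probability measure $\nu$, put $\Psi(\nu)=\Phi(\nu)+\varepsilon\,\mathrm{KL}(\nu\|\pi)$, where $\Phi(\nu)$ is the mutual information above for input law $\nu$. Both terms are nonnegative and weakly lower semicontinuous.

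The laws of random measures $\nu$ with $\mathbb E\nu=\pi$ form a closed, tight, and hence compact set. So one of them minimizes $\mathbb E\Psi(\nu)$. Take $R=\nu$ and draw $\xi$ from $\nu$. Comparison with $\nu\equiv\pi$ gives $\Phi(\xi\mid R)+\varepsilon I(\xi;R)\le\Phi(\xi)$.

It remains to prove faintness. Fix a bounded continuous $f$. For small $\lambda$, split $\nu$ evenly into $\nu_\pm=(1\pm\lambda(f-\mathbb E_\nu f))\,\nu$, and let $\chi$ be the sign. Write $O=\xi+\sqrt\varepsilon\,G$. Computing under $\nu$,
$$\begin{aligned}\tfrac12\big(\Psi(\nu_+)+\Psi(\nu_-)\big)-\Psi(\nu)&=\varepsilon I(\chi;\xi)-I(\chi;O)\\&=\tfrac{\lambda^2}2\big(\varepsilon\operatorname{Var}f-\operatorname{Var}\mathbb E[f\mid O]\big)+O(\lambda^4\|f\|_\infty^4).\end{aligned}$$
If the bracket were negative with positive probability, splitting those $\nu$ would lower $\mathbb E\Psi$ for small $\lambda$. So it is almost surely nonnegative.

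Apply this to a countable uniformly dense family of compactly supported continuous functions. Such a family is dense in $L^2(\nu)$ for every $\nu$. ∎

## 5 The Cube-Root Lower Bound

**Theorem 5.1.** *Let $S\ge d$. Every $S$-bit filter has risk at least an absolute constant times*
$$d\sigma+\frac{1}{\log^{4/3}(d/\sigma)}\left(\frac{\eta^2\sigma^2d^4}{S}\right)^{1/3}.$$

Set $\ell=100\log(d/\sigma)$ and $\varepsilon=1/\ell$. We divide time into *epochs*, each made of $J$ *blocks* of $b$ steps. Put
$$\beta=6b/\eta,\qquad s=Jb\sigma^2 .$$
The positive integers $b$ and $J$ are chosen in Section 5.5. Until then we assume only that
$$\ell^2\beta s\le1\qquad\text{and}\qquad JS\le bd.\tag{5}$$
In particular $s\le1$, so an epoch has at most $\sigma^{-2}$ steps.

The attack in an epoch uses nothing from later epochs. We therefore condition on the history before the epoch and restart the clock. The initial state and memory are then constants, and $x_t$ has covariance $t\sigma^2\mathrm{Id}$.

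### 5.1 The Attack

In block $j$, let $\theta_j=x_{(j-1)b}$. Let $D\in\mathbb R^{b\times d}$ have rows $x_{(j-1)b+i}-\theta_j$ for $1\le i\le b$.

Define $c\in\mathbb R^b$ as follows. If at most $2\eta b$ rows of the block are corrupted, set $c_i=1$ on clean rows and $c_i=1-1/\eta$ on corrupted rows. Otherwise set $c=\mathbf 1$. Let $\alpha=c/\sqrt\beta$. We claim that
$$\|\alpha\|^2\le\tfrac12,\qquad\mathbb E\alpha\alpha^\top\preceq\tfrac1{2b}\mathrm{Id}.\tag{6}$$
The first bound holds because $\|c\|^2\le b+2b/\eta\le3b/\eta$. For the second, note that without the exceptional case the $c_i$ would be independent and centered, with variance at most $1/\eta$. By the Chernoff bound, the exceptional case contributes a matrix of norm at most $be^{-\eta b/3}\le2/\eta$. Hence $\mathbb Ecc^\top\preceq(3/\eta)\mathrm{Id}$.

We define two processes. The *ideal* process is easy to analyze, and the *real* process is a valid attack. Each produces a transcript
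$$\mathcal T_j=(R_1,M_b,\ R_2,M_{2b},\ \dots,\ R_j,M_{jb}).$$
Block $j$ of the ideal process runs as follows. Every draw uses fresh randomness.

1. **Make the posterior faint.** Apply Lemma 4.3 to the law of $\sqrt\beta\,\theta_j$ given $\mathcal T_{j-1}$, and draw $R_j$ given $(\theta_j,\mathcal T_{j-1})$ accordingly. Let $\pi_j$ be the law of $\theta_j$ given $(\mathcal T_{j-1},R_j)$.

2. **Draw a decoy and a completion.** Draw $\theta'\sim\pi_j$. Independently, draw $\zeta$ from the law that Theorem 4.2 provides for $\sqrt\beta\,\theta'$. Let $\delta_j$ be the total variation distance between the law of $\sqrt\beta\,\theta'+\zeta$ and $\gamma$.

3. **Remove the remaining error.** By maximal coupling, there is a random map that sends the law of $\sqrt\beta\,\theta'+\zeta$ to $\gamma$ and changes its input with probability $\delta_j$. Apply it to $\sqrt\beta\,\theta'+\zeta$ to get $U'$. Apply it to $\sqrt\beta\,\theta_j+\zeta$, with the same $\zeta$, to get $U$.

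4. **Build the noise.** Draw $H\in\mathbb R^{b\times d}$ with independent $\mathcal N(0,\mathrm{Id}-\alpha\alpha^\top)$ columns. Put $V=\alpha U'^\top+H$ and $G=\alpha U^\top+H$.

5. **Feed the filter** the rows of
$$Y_j=\mathbf 1\theta'^\top+D+G.\tag{7}$$

These steps define the sampling rules inductively as functions of the transcript. The minimizers from Section 4 can be chosen measurably by the Jankov–von Neumann selection theorem. On the null set of transcripts where the rules are undefined, take $\pi_j$ to be the point mass at zero and $\zeta\sim\gamma$, and extend the rule for $R_j$ arbitrarily.

The real process performs steps 1–4 using *the same functions of its own transcript*. In step 5 it feeds the filter
$$Y_j^{\rm real}=\mathbf 1\theta_j^\top+D+V+(\mathbf 1-c)(\theta'-\theta_j)^\top.\tag{8}$$

### 5.2 Feasibility of the Attack

**Lemma 5.2.** *The real process can be produced by an adversary. It can be coupled with the ideal process so that the trajectories coincide and, with probability at least $0.99$, the filter's inputs agree throughout the epoch.*

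*Proof.* Condition on the whole trajectory, all corruption times, the earlier blocks and $R_j$. Since $\theta'$ and $\zeta$ are fresh, $U'\sim\gamma$. So $V$ is a standard Gaussian matrix. Hence the matrices $V$ of all blocks are i.i.d. standard Gaussian and independent of $(x,a)$, and we may take them as the measurement noise.

The first three terms of (8) are then the clean measurements, and the last term vanishes on clean rows. The adversary samples the inputs (8) from their conditional law given $(x,y^*,a)$.

Now run both processes with the same randomness. Suppose the transcripts agree so far and step 3 changes neither of its inputs. Then $G-V=c(\theta_j-\theta')^\top$, and (7) equals (8).

In the ideal process, both $\theta_j$ and $\theta'$ have conditional law $\pi_j$. So the processes ever disagree with probability at most $2\sum_j\mathbb E\delta_j$, with expectations taken in the ideal process. The expected total variance of $\pi_j$ is at most $sd$. By Theorem 4.2, Pinsker's inequality and Jensen's inequality,
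$$2\sum_j\mathbb E\delta_j\le2J\sqrt{e^{-\ell/8}\beta sd}\le2\sigma^{-2}\sqrt d\,(\sigma/d)^{6}<0.01.\qquad∎$$

### 5.3 Outer Argument

The key estimate says that an entire epoch reveals only $O(1)$ nats per coordinate. Here $x$ denotes the trajectory during the epoch.

**Lemma 5.3.** *In the ideal process, $I(x;\mathcal T_{j-1},R_j,Y_j)\le2d$ for every $j\le J$.*

We first show how it bounds the risk.

**Lemma 5.4.** *Under (5), the risk is $\gtrsim sd$.*

*Proof.* For $t$ in block $j$, the estimate $\hat x_t$ is a function of $(\mathcal T_{j-1},Y_j)$. So $I(x_t;\hat x_t)\le2d$ in the ideal process.

A ball of squared radius $e^{-14}t\sigma^2d$ contains $x_t$ with probability at most $\Pr[\chi_d^2\le e^{-14}d]\le e^{-13d/2}$. By (F5),
$$\Pr\big[\|\hat x_t-x_t\|^2\le e^{-14}t\sigma^2d\big]\le\frac{2d+\log2}{6.5\,d}<0.42 .$$
By Lemma 5.2, this probability is below $0.43$ in the real process. Thus $\mathbb E\|\hat x_t-x_t\|^2\gtrsim t\sigma^2d$ there, and the average over the epoch is $\gtrsim sd$.

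This holds for every earlier history. Since $T\ge\sigma^{-2}$, complete epochs cover at least half of the horizon. ∎

### 5.4 Information Revealed in an Epoch

We bound the information in the $R_j$ and in the filter's memory separately. Everything in this subsection refers to the ideal process.

**Lemma 5.5.** $\sum_{j\le J}I(x;R_j\mid\mathcal T_{j-1})\le d/2$.

*Proof.* Given $\mathcal T_{j-1}$, the variable $R_j$ depends on $x$ only through $\theta_j$. Let $\Phi_j=\Phi(\sqrt\beta\,\theta_j\mid\mathcal T_{j-1})$, so that $\Phi_1=0$.

The increment $\theta_{j+1}-\theta_j$ is independent of $(\theta_j,\mathcal T_{j-1},R_j)$ and has second moment $b\sigma^2d$. Drop the conditioning on $M_{jb}$, and then apply (4) and Lemma 4.3. This gives
$$\Phi_{j+1}\le\Phi(\sqrt\beta\,\theta_{j+1}\mid\mathcal T_{j-1},R_j)\le\Phi_j-\varepsilon I(x;R_j\mid\mathcal T_{j-1})+\frac{\beta b\sigma^2d}{2\varepsilon}.$$
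Sum over $j$ and use $\Phi_{J+1}\ge0$. The total information is at most $\ell^2\beta sd/2\le d/2$. ∎

**Lemma 5.6.** *For every $j$,*
$$I(x;M_{jb}\mid\mathcal T_{j-1},R_j)\le\frac{b^2\sigma^2d}2+\frac S{2b},\qquad I(x;Y_j\mid\mathcal T_{j-1},R_j)\le\frac{b^2\sigma^2d}2+\frac d2 .$$

*Proof.* Condition throughout on $(\mathcal T_{j-1},R_j)$. Then $\theta_j,\theta',\zeta,D,\alpha$ are independent, and $\theta_j\sim\pi_j$. So $U$ is standard Gaussian and independent of $(\alpha,\theta',D)$. The same is therefore true of $G$. Comparing covariances shows that $(G,\alpha,U)$ has the joint law in Lemma 3.2.

Let $Q$ be any function of $Y_j$. It depends on $x$ only through $(\theta_j,D)$, and $(\alpha,\theta')$ is independent of $x$. Hence
$$I(x;Q)\le I(D;Q\mid\alpha,\theta')+I(\theta_j;Q\mid\alpha,\theta',D).$$
By (7) and (F1), the first term is at most $I(D;D+G)\le\frac12\mathbb E\|D\|_F^2\le b^2\sigma^2d/2$.

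Given $(\alpha,\theta',D)$, the sequence $\theta_j\to U\to G\to Q$ is a Markov chain. So the second term is at most $I(U;Q\mid\alpha,\theta',D)$. There are two cases.

- If $Q=M_{jb}$, then for fixed $(\theta',D)$ it is an $S$-bit function of $G$. Lemma 3.2 and (6) give the bound $S/(2b)$.
- If $Q=Y_j$, the bound is $I(U;G\mid\alpha)=-\frac d2\,\mathbb E\log(1-\|\alpha\|^2)\le d/2$. ∎

*Proof of Lemma 5.3.* By the chain rule and Lemmas 5.5 and 5.6, the information is at most
$$\frac d2+\frac{Jb^2\sigma^2d}2+\frac{JS}{2b}+\frac d2 .$$
By (5), $Jb^2\sigma^2=bs\le1$ and $JS/b\le d$. ∎

### 5.5 Putting Everything Together

*Proof of Theorem 5.1.* Let $k=S/d\ge1$, and put
$$b_0=\Big(\frac{\eta k}{6\ell^2\sigma^2}\Big)^{1/3},\qquad s_0=\frac{b_0^2\sigma^2}k=\frac{(\eta^2\sigma^2/k)^{1/3}}{(6\ell^2)^{2/3}} .$$
In view of Fact 3.1, it suffices to show that the risk is $\gtrsim s_0d$.

If $b_0<2k$, then $s_0^2=\frac{b_0}k\cdot\frac{\eta\sigma^2}{6\ell^2}\le\sigma^2$, and Fact 3.1 already gives the claim.

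Otherwise take $b=\lfloor b_0\rfloor\ge k$ and $J=\lfloor b/k\rfloor\ge1$. Then $JS\le bd$ and $\ell^2\beta s\le6\ell^2b_0^3\sigma^2/(\eta k)=1$, so (5) holds. Also $s\ge s_0/8$. Lemma 5.4 finishes the proof. ∎

## 6 A Matching Filter

**Theorem 6.1.** *Let $N=\eta^2/\sigma$ and $1\le k\le N\le d$. There is a deterministic filter with $\widetilde O(kd)$ bits and risk*
$$\widetilde O\Big(d\sigma\big((N/k)^{1/3}+N/\sqrt{kd}\big)\Big).$$

The filter divides the coordinates into groups and refreshes a few groups at a time. Larger groups suffer less bias per coordinate, but they use more memory and so wait longer for their turn.

Let $L=\lceil C\log(dT)\rceil$ for a large constant $C$. Each coordinate of every input and every stored estimate is rounded to the nearest multiple of $(dT)^{-2}$ in $[-(dT)^2,(dT)^2]$.

### 6.1 Refreshing One Group

**Lemma 6.2.** *Let $m\le N$ be a power of two. Fix $m$ coordinates and a starting time, and let $\theta\in\mathbb R^m$ be the state in those coordinates at that time. Using $\widetilde O(m/\eta^2)$ steps and $\widetilde O(m^2)$ bits, one can compute $\hat\theta$ with $\|\hat\theta-\theta\|^2=\widetilde O(\eta^2)$, except with probability $(dT)^{-21}$.*

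We use the recursion of [LRV16], with a new batch at each level. The analysis must hold for all subspaces at once, because the adversary can steer the subspaces using future noise.

*Proof.* Read a *pilot* batch of $n_0=mL$ measurements, followed by $1+\log_2m$ *main* batches of $n=\lceil mL/\eta^2\rceil$ measurements. Write each rounded clean measurement as $\theta+e_i$.

*Regularity.* For some $K=\operatorname{polylog}(dT)\ge1$, the following statements hold with the required probability. The pilot has at most $0.495n_0$ corruptions and satisfies $\|\sum e_ie_i^\top\|\le Kn_0$. Each main batch has at most $1.01\eta n$ corruptions and satisfies
$$\max\Big\{\big\|\textstyle\sum_ie_i\big\|,\ \ \big\|\sum_ie_ie_i^\top-n\,\mathrm{Id}\big\|,\ \ \max_{|I|\le3\eta n}\big\|\sum_{i\in I}e_ie_i^\top\big\|\Big\}\le K\eta n.\tag{9}$$

The corruption counts follow from Chernoff bounds. With the Gaussian noise $v_i$ in place of $e_i$, the other bounds follow from concentration of norms and singular values. For the last term of (9) we take a union bound over at most $(n+1)^{3\eta n}$ sets. Finally, $e_i-v_i$ consists of drift and rounding, so
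$$\|e_i-v_i\|^2\le\widetilde O(m^2\sigma^2/\eta^2)+\eta^2=\widetilde O(\eta^2),$$
using $m\le N$. Perturbations of this size affect only $K$.

*The algorithm.* Store the pilot and start with $E=\mathbb R^m$. In each round let $q=\dim E$, and let $\Pi$ be the projection onto $E$.

1. Let $\mu\in E$ be the coordinatewise median of the projected pilot in an orthonormal basis of $E$.
2. In the next main batch, accept $y_i$ if $\|\Pi y_i-\mu\|\le21\sqrt{Kq}$. Let $I$ be the accepted set and put $z_i=\Pi y_i$. Let $\bar z$ be the mean over $I$, and let $\Sigma=\sum_{i\in I}(z_i-\bar z)(z_i-\bar z)^\top$.
3. Let $F\subseteq E$ be spanned by the bottom $\lceil q/2\rceil$ eigenvectors of $\Sigma$ on $E$. Estimate $\Pi_F\theta$ by $\Pi_F\bar z$, and replace $E$ by $E\cap F^\perp$.

It suffices to store the pilot and, for each round, the exact values of $|I|$, $\sum_Iy_i$ and $\sum_Iy_iy_i^\top$. These determine everything else, and they occupy $\widetilde O(m^2)$ bits.

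*Analysis of a round.* In any unit direction, at most $n_0/400$ of the pilot's vectors $e_i$ exceed $20\sqrt K$ in absolute value. So $\|\mu-\Pi\theta\|\le20\sqrt{Kq}$.

By the last bound in (9), at most $\eta n$ indices of the main batch have $\|\Pi e_i\|^2>Kq$. Let $I_0$ consist of the uncorrupted indices among the rest. Then $I_0\subseteq I$ and $|I_0|\ge(1-2.01\eta)n\ge0.015n$. Define $\bar z_0$ and $\Sigma_0$ from $I_0$ as in step 2. By (9) and Cauchy–Schwarz,
$$\|\bar z_0-\Pi\theta\|\lesssim K\eta,\qquad\|\Sigma_0-n\Pi\|\lesssim K^2\eta n.\tag{10}$$

Let $I_1=I\setminus I_0$ and $\Delta=\Sigma-\Sigma_0$. Decomposing $\Sigma$ into its within-set and between-set parts gives $\Delta\succeq0$ and
$$(\bar z-\bar z_0)(\bar z-\bar z_0)^\top\preceq\frac{|I_1|}{|I|\,|I_0|}\,\Delta\preceq O(\eta/n)\,\Delta.\tag{11}$$
Also $\operatorname{tr}\Delta\le\sum_{i\in I_1}\|z_i-\bar z_0\|^2\lesssim Kq\eta n$. Hence the bottom $\lceil q/2\rceil$ eigenvalues of $\Delta$ on $E$ are $O(K\eta n)$.

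By Weyl's inequality and (10), $\Sigma$ has norm at most $n+O(K^2\eta n)$ on $F$. Using (10) again, $\|\Pi_F\Delta\Pi_F\|\lesssim K^2\eta n$. Now (10) and (11) give $\|\Pi_F(\bar z-\theta)\|\lesssim K\eta$.

The spaces $F$ form an orthogonal decomposition of $\mathbb R^m$. So the total squared error is $O(K^2\eta^2\log(2m))$. ∎

### 6.2 Scheduling the Groups

*Proof of Theorem 6.1.* Let $m$ be the largest power of two that is at most $\min\{N^{2/3}k^{1/3},\sqrt{kd}\}$. Then $k/2\le m\le N\le d$. Cover the coordinates by $\lceil d/m\rceil$ groups of size $m$.

Refresh the groups cyclically using Lemma 6.2, at most $\lceil kd/m^2\rceil$ of them in parallel. In each coordinate, output the latest estimate, which is initially zero. Since $m^2\le kd$, this takes $\widetilde O(kd)$ bits.

A full cycle consists of $O(m/k)$ rounds of refreshes. So every estimate refers to a state that is at most $\widetilde O(m^2/(k\eta^2))$ steps old. Some refresh fails with probability at most $(dT)^{-20}$. Because the estimates are bounded, Cauchy–Schwarz shows that this event contributes $O(d\sigma)$ to the risk.

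Adding the estimation error and the drift, the remaining risk is
$$\widetilde O\Big(\frac{\eta^2d}m+d\sigma^2\cdot\frac{m^2}{k\eta^2}\Big)=d\sigma\cdot\widetilde O\Big(\frac Nm+\frac{m^2}{kN}\Big).$$
Substituting the value of $m$ proves the theorem. ∎
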